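# Cross-validation after partialling out in high-dimensional Gaussian partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spline terms or fixed effects are often projected out of the whole sample before a penalized least squares fit is cross-validated. We study the resulting bias for Gaussian covariates and errors, when each fold holds a fixed fraction of the data and the number of projected terms may be proportional to the sample size. Take the global minimizer for an arbitrary nonrandom penalty, convex or not, with dimension at most of the order of the residual degrees of freedom. Under mild regularity conditions, cross-validation asymptotically misses a fraction of the gap between risk and training error. This fraction lies between two constants that depend only on the projection and the fold. For convex penalties, in any dimension, we find the exact asymptotic bias, and a consistent correction away from interpolation and degenerate folds. The nonconvex case rests on a new comparison inequality for minima of weighted chi-square processes.

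**MSC:** 62J07; 62G08; 60E15

**Keywords:** comparison inequality; cross-validation; group bridge; nonconvex penalty; partially linear model

## 1 Introduction

We work with the partially linear model

$$Y=\mathbf x^\top\boldsymbol\beta_0+f(U)+\varepsilon, \tag{1}$$

in which $\mathbf x\in\mathbb R^p$ and $f$ is unknown. Wang and Wang [1] remove a spline approximation of $f$ by multiplying the data by a residual projection $I-H$. They then minimize the residual sum of squares plus the group bridge penalty $\sum_j\lambda_j\|\boldsymbol\beta_j\|^\gamma$, which is nonconvex for $\gamma<1$. To tune the penalty, they delete rows of the data that have *already* been projected. The same order of operations is natural whenever fixed effects or confounders are regressed out.

The deleted rows are then correlated with the retained ones. The rank $q$ of $H$ is small in [1], but a rough $f$ or many fixed effects can make it proportional to the sample size $n$ [2]. We ask what cross-validation (CV) measures in that case.

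For independent rows and convex penalties, the accuracy of CV in high dimension has been studied in [3–5]; see also [6, 7]. Nonconvex penalties are treated by the replica method in [8]. Bias caused by preprocessing the whole sample was analyzed for unsupervised transformations in [9] and observed for confound regression in [10]. Corrections for correlated data are given in [11]. Closest to our question are [12] and [13], which correct generalized CV for ridge regression with centered data and with correlated rows, respectively. We know of no earlier evaluation of the bias for general nonlinear penalized estimators. For nonconvex penalties the usual tools fail: the fit can jump when one observation changes, and Gordon's inequality [14] gives a bound in one direction only.

Let $CV$, $TR$ and $R$ be the validation error, training error and risk of the fit that omits one fold. For Gaussian data and a nonrandom penalty, we obtain the following results.

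1. If the splines capture the dependence on $U$ exactly, CV is optimistic in expectation for every penalty, sample size and fold, including a single row.

2. For folds of proportional size, $p=O(n-q)$, and under the regularity conditions of Section 3, the global minimizer for *any* penalty satisfies
$$\kappa\,(R-TR)-o_P(R)\le R-CV\le\bar\kappa\,(R-TR)+o_P(R). \tag{2}$$
The constants depend only on $H$ and the fold. With one fixed effect per four observations and ten random folds, $\kappa\approx0.23$ and $\bar\kappa\approx0.81$. We also obtain a necessary and sufficient condition for the consistency of CV.

3. For convex penalties, under the same conditions but with $p$ unrestricted, we find the exact asymptotic bias. It can be removed when the fit does not nearly interpolate and $\kappa$ stays below one.

4. We prove a Slepian-type comparison inequality for minima of weighted chi-square processes over arbitrary finite subsets of a sphere, of at most exponential size. It is the source of (2).

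Section 2 describes the procedure and Section 3 states the main theorems. The correction is in Section 4, followed by examples in Section 5 and a discussion in Section 6. The Appendix contains the proofs of the theorems.

## 2 Cross-validation in the partially linear model

We observe $n$ independent copies of (1) and condition on $U_1,\dots,U_n$. Write $\mathbf x_i=\mathbf g(U_i)+\tilde{\mathbf x}_i$ with $\mathbf g(U)=E(\mathbf x\mid U)$. Let $\Omega=\operatorname{cov}(\tilde{\mathbf x}_i)$ be positive definite and $\sigma^2=\operatorname{var}(\varepsilon_i)>0$. Stacking rows gives $\mathbf Y$, $\mathbf f$, $\boldsymbol\varepsilon$ and $\mathbb X=\mathbf G+\widetilde{\mathbb X}$.

Let $H$ be any orthogonal projection of rank $q$ determined by the $U_i$. Put
$$m=n-q,\qquad \mathbf Y^*=(I-H)\mathbf Y,\qquad \mathbb X^*=(I-H)\mathbb X.$$
Fix a validation fold $T\subset\{1,\dots,n\}$ such that $m_T=\sum_{i\in T}(1-H_{ii})$ lies in $(0,m)$.

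A *penalty* is any nonrandom lower semicontinuous function $\mathcal P:\mathbb R^p\to[0,\infty]$ that is not identically infinite. Let

$$\hat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\Big\{\sum_{i\notin T}(y_i^*-\mathbf x_i^{*\top}\boldsymbol\beta)^2+\mathcal P(\boldsymbol\beta)\Big\}. \tag{3}$$

We assume that a minimizer exists and is chosen as a measurable function of the training rows. This covers the group bridge for every $\gamma>0$, SCAD, MCP, best subset selection and arbitrary closed constraints. Define

$$CV=\frac1{m_T}\sum_{i\in T}(y_i^*-\mathbf x_i^{*\top}\hat{\boldsymbol\beta})^2,\qquad TR=\frac1{m-m_T}\sum_{i\notin T}(y_i^*-\mathbf x_i^{*\top}\hat{\boldsymbol\beta})^2,$$

$$R=\sigma^2+(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)^\top\Omega(\hat{\boldsymbol\beta}-\boldsymbol\beta_0).$$

The denominators already account for the degrees of freedom removed by $H$. The $K$-fold criterion is a weighted average of $CV$ over the folds, so it suffices to study one fold.

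Let $D$ be the diagonal matrix that indicates the training rows. Choose an $n\times m$ matrix $V$ with orthonormal columns such that $VV^\top=I-H$ and
$$V^\top DV=W=\operatorname{diag}(w_1,\dots,w_m).$$
With $r(\boldsymbol\beta)=V^\top(\mathbf Y-\mathbb X\boldsymbol\beta)$, the training and validation sums of squares are

$$\sum_kw_kr_k(\boldsymbol\beta)^2\qquad\text{and}\qquad\sum_k(1-w_k)r_k(\boldsymbol\beta)^2. \tag{4}$$

Thus rotated observation $k$ is used for training with weight $w_k\in[0,1]$ and for validation with weight $1-w_k$. The weights below one are the eigenvalues below one of the block $H_{TT}$. At most $q$ weights lie in $(0,1)$. Deleting the single row $i$ leaves it with weight $H_{ii}$, not zero.

## 3 Asymptotic properties

For $\chi\in[0,\infty]$ define

$$e(\chi)=\frac{\sum_kw_k(1+\chi w_k)^{-2}}{\sum_kw_k},\qquad c(\chi)=\frac{\sum_k(1-w_k)(1+\chi w_k)^{-2}}{\sum_k(1-w_k)},$$

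where $(1+\infty\cdot w)^{-1}=\mathbf 1\{w=0\}$. The function $e$ decreases strictly from $1$ to $0$. Put $\Gamma=c\circ e^{-1}$ and

$$\kappa=\frac{\sum_kw_k\ \sum_kw_k(1-w_k)}{\sum_k(1-w_k)\ \sum_kw_k^2},\qquad \bar\kappa=1-\frac{\#\{k:w_k=0\}}{\sum_k(1-w_k)}.$$

By Lemma A.2, $\Gamma$ is concave and nondecreasing on $[0,1]$, with $\Gamma(1)=1$, $\Gamma'(1)=\kappa$ and $\Gamma(0)=1-\bar\kappa$. Hence $0\le\kappa\le\bar\kappa\le1$.

All model quantities may depend on $n$. Two conditions concern the data.

(C1) The $\tilde{\mathbf x}_i\sim N(0,\Omega)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are mutually independent.

(C2) The matrix $\Delta=V^\top(\mathbf f/\sigma,\ \mathbf G\Omega^{-1/2})$ satisfies $\|\Delta\|_F^2=o(m)$.

The remaining conditions concern the fold and the estimator.

(A1) $m\to\infty$, and $m_T/m$ is bounded away from $0$ and $1$.

(A2) $\lim_{\delta\downarrow0}\limsup_n m^{-1}\#\{k:0<w_k<\delta\}=0$.

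(A3) $\log(R/\sigma^2)=o_P(m)$.

(A4) For some constant $A$, the set $\{\mathcal P<\infty\}$ is contained in a union of at most $e^{Am}$ linear subspaces of dimension at most $Am$.

Under the Hölder conditions of order $r$ in [1], with $\sigma$ and the eigenvalues of $\Omega$ bounded below, $\|\Delta\|_F^2=O(npq^{-2r})$. Condition (A2) holds if $q=o(m)$, and Section 5 verifies it for fixed effects and splines with $q$ proportional to $n$. Condition (A3) excludes only exponentially large risks. Condition (A4) holds for every penalty if $p=O(m)$, and under a constraint $\|\boldsymbol\beta\|_0\le s$ if $s\log p=O(m)$.

**Theorem 3.1** (Direction of the bias) *If* (C1) *holds and* $\Delta=0$, *then* $E(CV)\le E(R)$ *for every* $n$, $p$, *fold and penalty.*

**Theorem 3.2** (Arbitrary penalty) *Suppose that* (C1), (C2) *and* (A1)–(A4) *hold. Then the distance from* $(TR/R,\ CV/R)$ *to the region*

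$$\{(x,y):0\le x\le1,\quad 1-\bar\kappa(1-x)\le y\le\Gamma(x)\} \tag{5}$$

*tends to zero in probability. In particular,* (2) *holds, and*

$$CV/R\xrightarrow{P}1\quad\text{if and only if}\quad\kappa\,(1-TR/R)\xrightarrow{P}0.$$

Under these conditions, partialling out first is harmless for every penalty when $q=o(m)$. When $\kappa$ stays away from zero, CV is consistent only for fits whose training error is already consistent. No choice of penalty avoids this.

**Theorem 3.3** (Convex penalty) *Suppose that* $\mathcal P$ *is convex and that* (C1), (C2) *and* (A1)–(A3) *hold. Then there is a random* $\hat\chi\in[0,\infty]$ *such that*

$$TR/R=e(\hat\chi)+o_P(1),\qquad CV/R=c(\hat\chi)+o_P(1).$$

This theorem needs no strong convexity, sparsity or bound on $p$. Convex fits lie on the upper boundary of (5), so they have the smallest bias possible for a given $x=TR/R$. On this boundary the missed fraction is $\{1-\Gamma(x)\}/(1-x)$. It tends to $\kappa$ as $x\uparrow1$ and equals $\bar\kappa$ at $x=0$.

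Theorem 3.2 is derived from the next inequality. Let $\mathcal N$ be a finite subset of the unit sphere of any Euclidean space, let $a:\mathcal N\to\mathbb R$ be arbitrary, and let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors. Put

$$L(w)=\min_{u\in\mathcal N}\Big\{\sum_{k=1}^mw_k\langle\xi_k,u\rangle^2+a(u)\Big\}.$$

**Theorem 3.4** (Comparison inequality) *For each* $A$ *there are numbers* $\epsilon_m\to0$ *such that, whenever* $\log|\mathcal N|\le Am$ *and* $w,w'\in[0,2]^m$,

$$EL(w')-EL(w)\ge\inf_{\chi\ge0}\sum_{k=1}^m\Big(\frac{w_k'}{1+\chi w_k'}-\frac{w_k}{1+\chi w_k}\Big)-\epsilon_mm.$$

The functions $w/(1+\chi w)$ are familiar from nonrigorous replica calculations for rotationally invariant models [15, 16]. Our proof uses the cavity method [17], the Ghirlanda–Guerra identities [18] and Panchenko's ultrametricity theorem [19]. The idea that these tools constrain a nonconvex model without solving it appears in [20]. The proof of Theorem 3.3 follows the use of Gordon's inequality and local Gaussian widths in [21, 22].

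## 4 Computation of the correction and selection of tuning parameters

### 4.1 Computation of the correction

One eigendecomposition of $H_{TT}$ gives $\Gamma$ for all penalties at once. Define

$$\hat R=\inf\{v\ge TR:\ v\,\Gamma(TR/v)\ge CV\}.$$

The function $v\,\Gamma(TR/v)$ is nondecreasing in $v$, so $\hat R$ can be found by bisection. No refitting is needed.

**Theorem 4.1** (Correction) *Suppose that* $\kappa$ *is bounded away from* $1$ *and* $R/TR=O_P(1)$. *Under the conditions of Theorem* 3.3, $\hat R/R\to1$ *in probability. Under those of Theorem* 3.2, $\hat R/R\le1+o_P(1)$.

### 4.2 Selection of the tuning parameters

Take a fixed number of folds and a fixed finite list of convex penalties satisfying Theorem 4.1, such as group bridges with $\gamma\ge1$. Minimizing the sum of $\hat R$ over the folds then minimizes the sum of $R$ up to a factor $1+o_P(1)$.

For a nonconvex penalty, $\hat R$ can remain too small (Section 5.3). One can instead form the folds from the $m$ rows of $V^\top(\mathbf Y,\mathbb X)$. All weights are then $0$ or $1$, and under (C1) training and validation are independent. This rotation is classical [23] and is used for ridge regression in [12].

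## 5 Examples

### 5.1 Random folds and fixed effects

Put each row in $T$ independently with probability $1/K$, and let $\bar h=m^{-1}\sum_iH_{ii}(1-H_{ii})$. For equal leverages, $\bar h=q/n$. The sums
$$\sum_k(1-w_k)=m_T,\qquad \sum_kw_k(1-w_k)=\sum_{i\in T,\,j\notin T}H_{ij}^2$$
have means $m/K$ and $m\bar h(K-1)/K^2$. Moving row $i$ changes each by at most $1-H_{ii}$, so both variances are at most $m$. Therefore

$$\kappa=\frac{(K-1)\bar h}{K-\bar h}+o_P(1).$$

Using more folds does not reduce $\kappa$.

Now let $H$ average within clusters of fixed size $s$. A cluster with $j\ge1$ validation rows gives $H_{TT}$ the eigenvalue $j/s$ once and the eigenvalue $0$ with multiplicity $j-1$. So (A2) holds, $\bar h=1/s$, and

$$\bar\kappa\xrightarrow{P}\frac K{s-1}\{(1-1/K)-(1-1/K)^s\}.$$

The choice $s=4$, $K=10$ gives the values quoted in Section 1.

### 5.2 Splines

Take splines of fixed degree with equally spaced knots, with both the number of knots and $m$ proportional to $n$. Let the density of $U$ on $[0,1]$ be bounded away from $0$ and $\infty$, and use random folds.

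Dropping the continuity constraints at every $\ell$th knot makes $H$ block diagonal. It changes $H$ by a matrix of rank $O(n/\ell)$, and hence changes the count in (A2) by $O(n/\ell)$.

For fixed $\ell$, each block contains a binomial number $N$ of points with bounded mean. Given $N$, its rescaled points and fold labels have density at most $C^N$ with respect to a law that does not depend on $n$. The expected number of eigenvalues in $(0,\delta)$ per block therefore tends to zero with $\delta$, uniformly in $n$. Letting $\ell\to\infty$ gives (A2) in expectation. This suffices, since the count enters the proofs only as an additive error.

### 5.3 A nonconvex fit below the curve

Let $\boldsymbol\beta_0=0$, $\Omega=I$ and $\Delta=0$. Let $\mathcal P$ vanish at $m\sigma$ times each coordinate vector and be infinite elsewhere. Fix $\theta>0$, and let $\mathsf Q$ be the law on $\mathbb R^m$ with independent $N(0,(1+\theta w_k)^{-1})$ coordinates. Put $y_*=\sum_kw_k/(1+\theta w_k)$. The standard Gaussian law has density
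$$\exp\Big\{\frac\theta2\Big(\sum_kw_kz_k^2-y_*\Big)-J\Big\}$$
with respect to $\mathsf Q$, where $0\le J=O(m)$. Take $p=\lceil\exp(J+m^{3/4})\rceil$, so that (A3) and (A4) hold.

Up to an error $O_P(1)$, the estimator minimizes $\sum_kw_kz_k^2$ over the $p$ independent columns $z$ of $V^\top\widetilde{\mathbb X}$. By the density formula, with probability tending to one some column has $|\sum_kw_kz_k^2-y_*|\le m^{2/3}$. For $h\in[-1,1]^m$, the probability that some column satisfies both
$$\sum_kw_kz_k^2\le y_*+2m^{2/3}\quad\text{and}\quad\Big|\sum_kh_k\{z_k^2-(1+\theta w_k)^{-1}\}\Big|>\epsilon m$$
is at most $2p\exp(-J+\theta m^{2/3}-c_\epsilon m)\to0$, by Bernstein's inequality under $\mathsf Q$. Since $(1+\theta w)^{-1}=\theta^{-1}\int_0^\theta(1+\chi w)^{-2}d\chi$,

$$(TR/R,\ CV/R)=\theta^{-1}\int_0^\theta(e(\chi),c(\chi))\,d\chi+o_P(1).$$

For the fixed effects of Section 5.1, the limiting $\Gamma$ is strictly concave (Lemma A.2), and this point lies strictly below its graph. Thus Theorem 3.3 is false without convexity.

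## 6 Discussion

Partialling out before splitting turns validation observations into partly weighted training observations. The resulting bias obeys bounds that do not depend on the penalty.

The results assume Gaussian data and concern global minimizers, which the algorithm of [1] need not find. The penalty must be nonrandom, so adaptive weights computed from the same sample are not covered. The risk $R$ is that of the fit with one fold omitted. For leave-one-out CV we prove only Theorem 3.1. We also do not know exactly which interior points of (5) can occur.

## Appendix

Put $u(\boldsymbol\beta)=(\sigma,\ \Omega^{1/2}(\boldsymbol\beta_0-\boldsymbol\beta))\in\mathbb R^{p+1}$ and $\Xi=V^\top(\boldsymbol\varepsilon/\sigma,\ \widetilde{\mathbb X}\Omega^{-1/2})$. Under (C1), $\Xi$ has independent $N(0,1)$ entries, and
$$r(\boldsymbol\beta)=(\Xi+\Delta)u(\boldsymbol\beta).$$
Write $\xi_k,\Delta_k$ for the rows, $\hat u=u(\hat{\boldsymbol\beta})$ and $\hat r=r(\hat{\boldsymbol\beta})$. Then $R=\|\hat u\|^2$. The $k$th column of $DV$ vanishes when $w_k=0$, so $\hat u$ depends only on the rows with $w_k>0$.

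*Proof of Theorem 3.1* Fix $k$ with $w_k>0$. Replace $\xi_k$ by an independent copy $\xi_k'$, and let $\hat u'$ be the new fit. Put $\ell(u)=\langle\xi_k+\Delta_k,u\rangle^2$ and define $\ell'$ likewise. Each fit is at least as good as the other for its own objective. Adding these two inequalities gives

$$\ell(\hat u)+\ell'(\hat u')\le\ell(\hat u')+\ell'(\hat u). \tag{6}$$

Here $\xi_k$ is independent of $\hat u'$, and $\xi_k'$ is independent of $\hat u$. If $\Delta=0$, taking expectations gives $E\hat r_k^2\le ER$. When $w_k=0$, equality holds by independence. Now use (4). □

**Lemma A.1** *Assume* (C1), (C2) *and* $m\to\infty$. *For nonrandom* $h\in[-1,1]^m$,
$$m^{-1}\sum_{k:w_k=0}h_k(\hat r_k^2/R-1)\xrightarrow{P}0.$$
*If* $w_k>0$, *then* $E(\hat r_k^2/R)\le C(1+\|\Delta_k\|^2)$ *for an absolute constant* $C$.

*Proof* Given $\hat u$, the variables $\langle\xi_k,\hat u\rangle/\|\hat u\|$ with $w_k=0$ are independent $N(0,1)$. Also $\|\Delta\hat u\|^2/R=o(m)$. This proves the first claim.

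For the second, condition on the rows other than $k$. Let $\pi(x)$ be the probability that $\ell(\hat u)>(x+\|\Delta_k\|)^2\|\hat u\|^2$. The corresponding event for $(\ell',\hat u')$ is independent and has the same probability. If both occur, (6) implies
$$|\langle\xi_k,\hat u'\rangle|>x\|\hat u'\|\quad\text{or}\quad|\langle\xi_k',\hat u\rangle|>x\|\hat u\|.$$
Hence $\pi(x)^2\le4e^{-x^2/2}$, and integration finishes the proof. □

**Lemma A.2** *The function* $\Gamma$ *is concave and nondecreasing, with* $\Gamma(1)=1$, $\Gamma'(1)=\kappa$ *and* $\Gamma(0)=1-\bar\kappa$. *It is strictly concave if the positive weights are not all equal. For* $x=e(\chi)>0$,
$$\Gamma(x)-x\Gamma'(x)\ge(1-\kappa)(1+\chi)^{-6}. \tag{7}$$

*Proof* Put $s_k=(1+\chi w_k)^{-1}$. Differentiation gives
$$\Gamma'(e(\chi))=\frac{\sum w_k}{\sum(1-w_k)}\Big(\frac1{\bar w_\chi}-1\Big),\qquad \bar w_\chi=\frac{\sum w_k^2s_k^3}{\sum w_ks_k^3}\le1.$$
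The number $\bar w_\chi$ is the mean of $w_k$ under masses proportional to $w_ks_k^3$. Increasing $\chi$ multiplies these masses by a decreasing function of $w_k$. So $\bar w_\chi$ decreases, strictly unless the positive weights are equal. This proves the shape assertions, and the same argument applies to any limiting law of the weights. The boundary values follow by substitution.

Finally, $w_ks_k-w_ls_l=(w_k-w_l)s_ks_l$ gives
$$\Gamma(x)-x\Gamma'(x)=\frac{\sum_{k,l}s_k^3s_l^3(w_k-w_l)^2}{2\sum(1-w_k)\sum w_k^2s_k^3}.$$
At $\chi=0$ this equals $1-\kappa$. Since $(1+\chi)^{-1}\le s_k\le1$, we obtain (7). □

The next proof uses two published facts. A Ruelle cascade with parameters $0<\alpha_1<\dots<\alpha_d<1$ and $0\le q_0<\dots<q_d\le1$ is a random probability vector $(v_\iota)$ on the leaves $\mathbb N^d$ of a tree [24, Chapter 2]. Two leaves whose paths share exactly $l$ edges have overlap $q_l$. Let $(N_\iota)$ be an independent centered Gaussian process whose covariance is the overlap, and let $N$ be standard normal.

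(F1) ([24, Theorem 2.9].) Put $\alpha_0=q_{-1}=0$ and $\alpha_{d+1}=q_{d+1}=1$. For a continuous $F_{d+1}\le0$ of at most quadratic growth, define
$$F_{l-1}(y)=\alpha_l^{-1}\log E\exp\{\alpha_lF_l(y+\sqrt{q_l-q_{l-1}}\,N)\},$$
read as a plain expectation when $l=0$. Then
$$E\log\sum_\iota v_\iota E_N\exp F_{d+1}(N_\iota+\sqrt{1-q_d}\,N)=F_{-1}(0).$$

(F2) ([19] and [24, Theorems 1.7, 2.13, 2.16, 2.17].) Let $(Q_{ab})_{a,b\ge1}$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that
$$E(FQ_{1,l+1}^j)=\frac1lE(F)E(Q_{12}^j)+\frac1l\sum_{b=2}^lE(FQ_{1b}^j) \tag{8}$$
for all $l\ge2$, $j\ge1$ and all monomials $F$ in $(Q_{ab})_{a<b\le l}$. Then its off-diagonal part is a limit in law of overlap arrays of leaves sampled independently from Ruelle cascades.

*Proof of Theorem 3.4* It suffices to obtain an error $o(m)$ along any sequence $(\mathcal N,a,w,w')$.

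*Step 1: random weights.* The function $L$ is concave and nondecreasing in $w_k$. Its slope is at most $\langle\xi_k,u_0\rangle^2$, where $u_0$ is a minimizer with term $k$ omitted. Hence $EL$ is symmetric and 1-Lipschitz for the $\ell_1$ norm. The Efron–Stein inequality also gives
$$\operatorname{var}L(w)\le12m. \tag{9}$$

Let $\nu,\nu'$ be the empirical laws of $w,w'$. The empirical law of $m$ independent draws from a law on $[0,2]$ is at expected Wasserstein-1 distance at most $m^{-1/2}$ from that law. We may therefore replace $w$ and $w'$ by independent draws from $\nu$ and $\nu'$, at a cost $O(\sqrt m)$.

*Step 2: replacing one weight at a time.* Fix $\theta>0$. Let $\eta_j$, $j\ge1$, be independent centered Gaussian processes on $\mathcal N$ with covariances $\langle u,u'\rangle^j$. Put $s_j=2^{-j}m^{3/8}$, and let the $y_j$ be independent and uniform on $[s_j,2s_j]$. In the rest of this proof, $E$ is taken with $y=(y_j)$ fixed.

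For $0\le i\le m$, draw $\omega_1,\dots,\omega_i$ from $\nu'$ and the remaining $\omega_k$ from $\nu$. Set
$$\phi_i=\log\sum_{u\in\mathcal N}\exp\Big\{-\theta\sum_k\omega_k\langle\xi_k,u\rangle^2-\theta a(u)+\sum_jy_j\eta_j(u)\Big\}.$$
By Jensen's inequality, the last sum changes $E\phi_i$ by $O(m^{3/4})$. So $-E\phi_0/\theta$ and $-E\phi_m/\theta$ are within $Am/\theta+o(m)$ of $EL(w)$ and $EL(w')$, respectively.

Let $\langle\cdot\rangle_i$ denote the Gibbs average for this exponent with term $k=i$ omitted. For an independent Gaussian vector $\xi$, put
$$\Phi_{i,y}(t)=-\theta^{-1}E\log\big\langle e^{-\theta t\langle\xi,u\rangle^2}\big\rangle_i,\qquad0\le t\le2.$$
This function is nondecreasing and concave, with value $0$ and slope $1$ at zero. Telescoping gives
$$-\theta^{-1}(E\phi_m-E\phi_0)=\sum_{i=1}^m\int\Phi_{i,y}\,d(\nu'-\nu). \tag{10}$$

Let $\mathcal M\subset C[0,2]$ be the closed convex hull of the functions $t/(1+\chi t)$, $\chi\ge0$. We claim that, for uniform $i$ and random $y$,
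$$\operatorname{dist}(\Phi_{i,y},\mathcal M)\xrightarrow{P}0. \tag{11}$$
These distances are bounded. Averaging (10) over $y$ and then letting $\theta\to\infty$ therefore proves the theorem. Steps 3 and 4 prove (11).

*Step 3: the identities* (8) *hold approximately.* This is the standard perturbation argument [24, Section 3.2]. Constants in this step may depend on $\theta$.

Fix $i$ and $j$. Let $\phi$ be the log partition function of $\langle\cdot\rangle_i$, viewed as a convex function of $y_j\in[0,3s_j]$. Let $Q_{ab}=\langle u^a,u^b\rangle$ for independent Gibbs samples $u^a$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{var}\phi\le Cm$. Gaussian integration by parts gives
$$E\phi'=E\langle\eta_j\rangle_i=y_j(1-E\langle Q_{12}^j\rangle_i)\in[0,6s_j].$$
Since $\phi''$ is the Gibbs variance of $\eta_j$, the expectation of this variance, averaged over $y_j\in[s_j,2s_j]$, is at most $6$.

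Put $b=m^{1/4}$, which is less than $s_j$ for large $m$. Convexity gives
$$E|\phi'(y_j)-E\phi'(y_j)|\le E\phi'(y_j+b)-E\phi'(y_j-b)+C\sqrt m/b.$$
The average of the right side over $y_j$ is at most $12b+C\sqrt m/b$. Consequently,
$$E_yE\big\langle|\eta_j-E\langle\eta_j\rangle_i|\big\rangle_i\le Cm^{1/4}.$$

By another integration by parts,
$$\big|E\langle F\eta_j(u^1)\rangle_i-E\langle F\rangle_iE\langle\eta_j\rangle_i\big|$$
equals $ly_j$ times the absolute difference between the two sides of (8). As $|F|\le1$, this difference has $y$-average $O(2^jm^{-1/8})$, uniformly in $i$.

*Step 4: evaluation of the limit.* Suppose that (11) fails. There are countably many identities (8). By Step 3 and Markov's inequality, we can choose nonrandom $(i,y)$ along a subsequence such that every identity holds in the limit, while the distance in (11) stays bounded below. Pass to a further subsequence on which the array $Q$ converges in law. By (F2), its off-diagonal limit is also a limit of cascade arrays.

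Fix $t$, and consider
$$X=\big\langle e^{-\theta t\langle\xi,u\rangle^2}\big\rangle_i\qquad\text{or}\qquad X=\sum_\iota v_\iota E_Ne^{-\theta t(N_\iota+\sqrt{1-q_d}N)^2}.$$
In both cases $0<X\le1$, and $EX^l$ is the expectation of the same bounded continuous function of $(Q_{ab})_{a<b\le l}$. Jensen's inequality gives $E\log^2X\le12\theta^2$. By convergence of moments and uniform integrability, $E\log X$ has the same limit along the Gibbs sequence and the cascade sequence.

For a cascade, apply (F1) to $F_{d+1}(z)=-\theta tz^2$. A Gaussian integral shows that a step with exponent $\alpha$ and variance $\tau$ maps
$$-\theta\Big\{\frac{tz^2}{1+\chi t}+B\Big\}\quad\text{to}\quad-\theta\Big\{\frac{tz^2}{1+(\chi+2\theta\alpha\tau)t}+B+\int_0^\tau\frac{t\,dv}{1+(\chi+2\theta\alpha v)t}\Big\}.$$
The variances sum to one. Hence
$$-\theta^{-1}E\log X=\int_0^1\frac{t}{1+\chi(v)t}\,dv$$
for a function $\chi(v)\ge0$ that does not depend on $t$. As a function of $t$, this belongs to $\mathcal M$.

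All the functions of $t$ involved are 1-Lipschitz, so their convergence is uniform on $[0,2]$. Thus $\Phi_{i,y}$ converges to an element of $\mathcal M$, a contradiction. □

*Proof of Theorem 3.2* We first show that, for every nonrandom $h\in[-1,1]^m$,
$$\frac1m\sum_kh_k\frac{\hat r_k^2}R\ge\min_{\chi\in[0,\infty]}\frac1m\sum_k\frac{h_k}{(1+\chi w_k)^2}-o_P(1). \tag{12}$$
By Lemma A.1, the indices with $w_k=0$ contribute equally to both sides up to $o_P(1)$. By the same lemma, (C2) and (A2), those with $0<w_k<\delta$ are negligible as $\delta\downarrow0$. We may therefore fix $\delta\in(0,1)$ and assume that $h_k=0$ whenever $w_k<\delta$.

Fix $t\in(0,\delta/2)$ and $\epsilon\in(0,1)$, and put $w'=w+th\in[0,2]^m$. Let $b_l=\sigma(1+\epsilon)^l$. Define shell $l$ as the set of $\boldsymbol\beta$ with $\mathcal P(\boldsymbol\beta)<\infty$ and $b_l\le\|u(\boldsymbol\beta)\|<b_{l+1}$. By (A3), there are nonrandom $l_m=o(m)$ such that $\hat{\boldsymbol\beta}$ lies in a shell $l\le l_m$ with probability tending to one.

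By (A4), these vectors $u(\boldsymbol\beta)$ lie in at most $e^{Am}$ subspaces of dimension at most $Am+1$. By the Gaussian operator norm bound and a union bound, with probability tending to one $\|\Xi u\|\le C\sqrt m\|u\|$ on all of them. Here and below $C$ does not depend on $\epsilon$ or $t$.

Take an $\epsilon$-net of the unit sphere of each subspace. Assign to $\boldsymbol\beta$ a net point $v(\boldsymbol\beta)$ in the same subspace as $u(\boldsymbol\beta)$ and within $\epsilon$ of its direction. For each nonempty shell $l$, let $\mathcal N_l$ be the set of assigned points, and put
$$a_l(v)=b_l^{-2}\inf\{\mathcal P(\boldsymbol\beta):\boldsymbol\beta\text{ in shell }l,\ v(\boldsymbol\beta)=v\}.$$
Then $\log|\mathcal N_l|\le A_\epsilon m$. Let $L_l$ be the function $L$ for $(\mathcal N_l,a_l)$.

Throughout shell $l$, and for large $m$,
$$\|r(\boldsymbol\beta)/b_l-\Xi v(\boldsymbol\beta)\|\le C\epsilon\sqrt m.$$
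If $\hat{\boldsymbol\beta}$ lies in this shell, its optimality and the definition of $L_l$ give
$$b_l^{-2}\Big\{\sum w_k\hat r_k^2+\mathcal P(\hat{\boldsymbol\beta})\Big\}\le L_l(w)+C\epsilon m,$$
$$b_l^{-2}\Big\{\sum w_k'\hat r_k^2+\mathcal P(\hat{\boldsymbol\beta})\Big\}\ge L_l(w')-C\epsilon m.$$

By (9) and Chebyshev's inequality, all $L_l(w)$ and $L_l(w')$ with $l\le l_m$ are within $\epsilon m$ of their means, with probability tending to one. The second derivative of $v/(1+\chi v)$ is at most $2/\delta$ in absolute value for $v\ge\delta/2$. Subtracting the two displays and applying Theorem 3.4 therefore gives
$$\frac1m\sum_kh_k\frac{\hat r_k^2}{b_l^2}\ge\min_\chi\frac1m\sum_k\frac{h_k}{(1+\chi w_k)^2}-\frac t\delta-\frac{C\epsilon}t-o(1).$$
Replacing $b_l^2$ by $R$ costs at most $C\epsilon$. Letting $\epsilon\downarrow0$ and then $t\downarrow0$ proves (12).

For a fixed unit vector $(a_1,a_2)$, apply (12) to a constant multiple of
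$$h_k=m\Big\{\frac{a_1w_k}{m-m_T}+\frac{a_2(1-w_k)}{m_T}\Big\},$$
which is bounded by (A1). We obtain
$$a_1TR/R+a_2CV/R\ge\min_\chi\{a_1e(\chi)+a_2c(\chi)\}-o_P(1).$$
The coordinate directions show that the pair $(TR/R,CV/R)$ is within $o_P(1)$ of $[0,1]^2$. A finite net of directions and the separation theorem then show that it is within $o_P(1)$ of the convex hull of the graph of $\Gamma$. By Lemma A.2, this hull is (5) and $\Gamma(x)\le1-\kappa(1-x)$. This gives (2).

The lower bound in (2) proves the necessity of $\kappa(1-TR/R)\to0$. Sufficiency follows from the upper bound, (A1), (A2) and
$$\bar\kappa\le m_T^{-1}\#\{k:0<w_k<\delta\}+\kappa/\delta.\qquad\square$$

*Proof of Theorem 3.3* Let $\zeta\in\mathbb R^m$, $\zeta'\in\mathbb R^{p+1}$ and $N$ be standard Gaussian, independent of each other and of $\Xi$. Gordon's inequality [14] states that, for bounded index sets,
$$E\inf_u\sup_v\{v^\top\Xi u+\|u\|\|v\|N\}\ge E\inf_u\sup_v\{\|u\|\zeta^\top v+\|v\|\zeta'^\top u\}. \tag{13}$$

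*Step 1: a deterministic problem.* For $w\in[0,2]^m$ and $\omega\ge0$, put $\mathcal V=\{W^{1/2}\lambda:\|\lambda\|\le1\}$ and
$$\Psi_\zeta(w,\omega)=\min_{\|s-\zeta\|\le\omega}\|W^{1/2}s\|=\max_{v\in\mathcal V}\{\zeta^\top v-\omega\|v\|\}.$$
Let $\Psi$ be this quantity with $\zeta$ replaced by the vector $\mathbf 1$ of ones. A minimizer for $\Psi$ is $s_k^*=(1+\chi w_k)^{-1}$. Here $\chi$ solves $\|\mathbf 1-s^*\|=\omega$, or $\chi=\infty$ if $\omega^2\ge\#\{k:w_k>0\}$.

We claim that
$$|E\Psi_\zeta-\Psi|\le\sqrt2. \tag{14}$$
Write $\circ$ for the coordinatewise product. Then
$$\Psi_\zeta\le\|W^{1/2}(s^*\circ\zeta)\|+\sqrt2\,(\|(\mathbf 1-s^*)\circ\zeta\|-\omega)_+.$$
The last norm has mean at most $\omega$ and variance at most one. This gives the upper bound in (14).

For the lower bound, take $\lambda=W^{1/2}(s^*\circ\zeta)$ in
$$\Psi_\zeta\|\lambda\|\ge\zeta^\top W^{1/2}\lambda-\omega\|W^{1/2}\lambda\|.$$
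The right side has mean at least $\sum w_ks_k^*-\omega\|Ws^*\|=\Psi^2$, while $E\|\lambda\|^2=\Psi^2$. By the Cauchy–Schwarz inequality, $E\Psi_\zeta^2\ge\Psi^2$. Since $\operatorname{var}\Psi_\zeta\le2$, (14) follows.

*Step 2: two bounds.* For a nonempty subset $\mathcal U$ of the unit ball, let $\omega(\mathcal U)=E\sup_{u\in\mathcal U}\zeta'^\top u$. This supremum has variance at most one.

Suppose that all points of $\mathcal U$ have norm at least $1-\epsilon$ and $\omega(\mathcal U)\le\omega+\epsilon\sqrt m$. Applying (13) with $v\in\mathcal V$, and then (14), gives
$$E\inf_{u\in\mathcal U}\|W^{1/2}\Xi u\|\ge\Psi(w,\omega)-C(1+\epsilon\sqrt m). \tag{15}$$

Suppose instead that $\mathcal U$ is compact and convex with $\omega(\mathcal U)\ge\omega$. Exchange the minimum and the maximum, and apply (13) to $-\Xi^\top$. This gives
$$E\min_{u\in\mathcal U}\|W^{1/2}\Xi u\|\le E\max_{v\in\mathcal V}\Big\{|\zeta^\top v|-\|v\|\max_{u\in\mathcal U}\zeta'^\top u\Big\}+2\le\Psi(w,\omega)+C. \tag{16}$$

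*Step 3: localization.* Take $\delta,t,\epsilon,h,w'$ and the shells as in the preceding proof, with $h_k=0$ whenever $w_k<\delta$. The sets
$$\mathcal U_l(\tau)=\{u(\boldsymbol\beta)/b_{l+1}:\mathcal P(\boldsymbol\beta)\le\tau,\ \|u(\boldsymbol\beta)\|\le b_{l+1}\}$$
are compact and convex. Their widths are nonnegative, nondecreasing and right-continuous in $\tau$.

For $0\le i\le i_*=\lceil1/\epsilon\rceil$, put $\omega_i=i\epsilon\sqrt m$. Let $\tau_i$ be the least $\tau$ for which $\mathcal U_l(\tau)$ is nonempty and has width at least $\omega_i$. Set $\tau_i=\infty$ if there is none, and $\tau_{i_*+1}=\infty$.

Suppose that $\hat{\boldsymbol\beta}$ lies in shell $l$ and $\tau_i\le\mathcal P(\hat{\boldsymbol\beta})<\tau_{i+1}$.

- Every point of $\mathcal U_l(\tau_i)$ has penalty at most $\mathcal P(\hat{\boldsymbol\beta})$, so its training error is at least that of $\hat{\boldsymbol\beta}$. Inequality (16) applies to this set with $\omega=\omega_i$.
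- The point $\hat u/b_{l+1}$ belongs to $\bigcup_{\tau<\tau_{i+1}}\mathcal U_l(\tau)$ and has norm at least $1-\epsilon$. For $i<i_*$, (15) applies to the set of all such points, with $\omega=\omega_i$. For $i=i_*$ we have $\Psi=0$, and no lower bound is needed.

The minima in (15) and (16) have variance at most two. A union bound over the $o(m)$ pairs $(l,i)$, together with (C2), gives with probability tending to one
$$b_{l+1}^{-2}\sum w_k\hat r_k^2\le\Psi(w,\omega_i)^2+C\epsilon m,\qquad b_{l+1}^{-2}\sum w_k'\hat r_k^2\ge\Psi(w',\omega_i)^2-C\epsilon m. \tag{17}$$

Let $s^*$ be the minimizer for $\Psi(w,\omega_i)$. It does not depend on $h$. For any feasible $s=s^*+d$, first-order optimality gives $\sum w_ks_k^2\ge\Psi(w,\omega_i)^2+\sum w_kd_k^2$. On the support of $h$ we have $w_k'd_k^2-2t|d_k|\ge-2t^2/\delta$. Therefore
$$\Psi(w',\omega_i)^2\ge\Psi(w,\omega_i)^2+t\sum h_ks_k^{*2}-2t^2m/\delta.$$

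Combining this with (17), for both $h$ and $-h$, yields
$$\Big|\frac1m\sum_kh_k\Big(\frac{\hat r_k^2}R-s_k^{*2}\Big)\Big|\le C\Big(\frac t\delta+\frac\epsilon t\Big).$$
Apply this to $h_k=w_k\mathbf 1\{w_k\ge\delta\}$ and $h_k=(1-w_k)\mathbf 1\{w_k\ge\delta\}$. Treat the other indices by Lemma A.1 and (A2). Letting $\epsilon$, $t$ and $\delta$ tend to zero in turn shows that the distance from $(TR/R,CV/R)$ to the curve $(e,c)$ is $o_P(1)$. Take $\hat\chi$ at a nearest point. □

*Proof of Theorem 4.1* Put $x=TR/R$ and $y=CV/R$. It suffices to work on the event $x\ge x_0$, for an arbitrary fixed $x_0>0$.

By (A1), $e(\chi)\le C/\chi$. Hence (7) gives $\Gamma(z)-z\Gamma'(z)\ge c_0>0$ on $[x_0/4,1]$. On this interval we also have $0\le\Gamma'\le4/x_0$. Thus, in the range used below, $v\Gamma(x/v)$ has slope at least $c_0$ in $v$ and is uniformly Lipschitz in $x$.

Let $(x',y')$ be a nearest point of (5) to $(x,y)$, and fix $\eta\in(0,1)$. Then
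$$(1+\eta)\Gamma\Big(\frac x{1+\eta}\Big)\ge\Gamma(x')+c_0\eta-o_P(1)\ge y+c_0\eta-o_P(1).$$
So $\hat R\le(1+\eta)R$ with probability tending to one.

For a convex penalty, Theorem 3.3 allows us to take $y'=\Gamma(x')$. Then, uniformly over $v\in[x,1-\eta]$,
$$v\Gamma(x/v)\le\Gamma(x)-c_0\eta=y-c_0\eta+o_P(1).$$
So also $\hat R\ge(1-\eta)R$ with probability tending to one. □

## References

1. Wang, X, Wang, M: Adaptive group bridge estimation for high-dimensional partially linear models. J. Inequal. Appl. **2017**, 158 (2017)
2. Cattaneo, MD, Jansson, M, Newey, WK: Alternative asymptotics and the partially linear model with many regressors. Econom. Theory **34**, 277-301 (2018)
3. Rahnama Rad, K, Maleki, A: A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. J. R. Stat. Soc. B **82**, 965-996 (2020)
4. Zou, H, Auddy, A, Rahnama Rad, K, Maleki, A: Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543
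5. Bellec, PC: Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv:2501.02624
6. A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189
7. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595
8. Obuchi, T, Sakata, A: Cross validation in sparse linear regression with piecewise continuous nonconvex penalties and its acceleration. arXiv:1902.10375
9. Moscovich, A, Rosset, S: On the cross-validation bias due to unsupervised preprocessing. J. R. Stat. Soc. B **84**, 1474-1502 (2022)
10. Snoek, L, Miletić, S, Scholte, HS: How to control for confounds in decoding analyses of neuroimaging data. NeuroImage **184**, 741-760 (2019)
11. Rabinowicz, A, Rosset, S: Cross-validation for correlated data. J. Am. Stat. Assoc. **117**, 718-731 (2022)
12. Frouin, A, et al.: Exploring the link between additive heritability and prediction accuracy from a ridge regression perspective. Front. Genet. **11**, 581594 (2020)
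13. Atanasov, A, Zavatone-Veth, JA, Pehlevan, C: Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607
14. Gordon, Y: Some inequalities for Gaussian processes and applications. Isr. J. Math. **50**, 265-289 (1985)
15. Marinari, E, Parisi, G, Ritort, F: Replica field theory for deterministic models II. J. Phys. A **27**, 7647-7668 (1994)
16. Bereyhi, A, Müller, RR, Schulz-Baldes, H: Statistical mechanics of MAP estimation: general replica ansatz. IEEE Trans. Inf. Theory **65**, 7896-7934 (2019)
17. Aizenman, M, Sims, R, Starr, SL: Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. Phys. Rev. B **68**, 214403 (2003)
18. Ghirlanda, S, Guerra, F: General properties of overlap probability distributions in disordered spin systems. J. Phys. A **31**, 9149-9155 (1998)
19. Panchenko, D: The Parisi ultrametricity conjecture. Ann. Math. **177**, 383-393 (2013)
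20. Chen, HB, Mourrat, JC: On the free energy of vector spin glasses with non-convex interactions. arXiv:2311.08980
21. Thrampoulidis, C, Oymak, S, Hassibi, B: Regularized linear regression: a precise analysis of the estimation error. In: Conference on Learning Theory, pp. 1683-1709 (2015)
22. Zhou, L, Koehler, F, Sutherland, DJ, Srebro, N: Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470
23. Theil, H: The analysis of disturbances in regression analysis. J. Am. Stat. Assoc. **60**, 1067-1079 (1965)
24. Panchenko, D: The Sherrington-Kirkpatrick Model. Springer, New York (2013)
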